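# Optimal Finite-Memory Routing for Stream Learning Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a source that splits a random stream of training data among computation nodes. The best split depends on the rate $\lambda$ of the stream, which the source does not know. The Priority-$K$ policy of Fu and Modiano approaches the best split using bounded virtual queues, but its guarantee is not uniform in $\lambda$ and excludes a critical rate.**

**In this paper, we ask how accurately a source with $n$ memory states can follow a prescribed split over a whole range of rates. We find the exact asymptotics for every nondecreasing piecewise linear split. If some node starts to receive data within the range, the optimal error is $(\kappa+o(1))W/n$. Otherwise it is $(\pi\beta/2+o(1))V/(n\log\log n)$. Here $V$ and $W$ are explicit functions of the split, $\kappa$ is a universal constant between $0.278$ and $0.39$, and $\beta=0.28016\ldots$ is Bernstein's constant from approximation theory. The critical rate generically falls in the second regime, where virtual queues with a threshold are not order-optimal. Both bounds are attained by a single randomized counter that settles in polynomial time.**

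## I. Introduction

In a stream learning system, a source generates training data and routes it to $M$ computation nodes that run local stochastic gradient descent. Fu and Modiano [1] derived an optimal static routing policy for such systems. If data is generated at rate $\lambda$ and each node has processing rate $\mu$, the policy fills the nodes one after another up to the level $\min\{\mu,C_3\lambda\}$, where $C_3$ depends on the learning task.

When $\lambda$ is unknown, this leads to a problem that [1] identifies as new: the source must hold each node at a data rate that depends on an unknown statistic. Their Priority-$K$ policy uses $2M$ virtual queues with threshold $K$. Its stated error is exponentially small in $K$, with constants that depend on $\lambda$ and under the assumption $\mu\ne C_3\lambda$. A source that does not know $\lambda$ can neither check this assumption nor use the bound to choose $K$. It needs a guarantee that holds for all plausible rates at once.

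In this paper, we determine the best such guarantee for a given amount of memory. Our contributions are the following.

- We find the exact asymptotics of the optimal error with $n$ states, for every nondecreasing piecewise linear target (Theorem 1). The order is $1/n$ if some node is switched on within the range of rates, and $1/(n\log\log n)$ otherwise.
- We evaluate the result for the optimal static policy (Corollary 1). Around $\lambda=\mu/C_3$, the optimal order is generically $1/(n\log\log n)$, whereas Priority-$K$ has error $\Omega(1/K)$.
- We attain the optimum with one up-down counter. It works for every bounded i.i.d. arrival law and settles in time polynomial in $n$.

The closest earlier work is on inference with finite memory [2], [3], [4], surveyed in [5]. The best $n$-state estimator of a probability has mean-square error $\Theta(1/n)$ [3], [4], so routing by an estimate of $\lambda$ guarantees error $O(n^{-1/2})$. Saturating counters, which underlie token buckets and stochastic computing [6], achieve $O(1/n)$ at a single breakpoint. The likelihood-ratio argument of Hellman and Cover [2] gives $\Omega(1/n)$ where a node is switched on, but it does not give the constant or cover other breakpoints. Work on Bernoulli factories characterizes the functions that finite automata simulate exactly [7], and relates smoothness to the number of samples needed [8]. We know of no earlier policy with error $o(1/n)$ across a breakpoint.

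Our starting point is the observation of Leighton and Rivest [4] that $n$-state machines compute ratios of polynomials with nonnegative coefficients, and that counters suffice to compute them. Unrestricted rational functions approximate $|x|$ with error $e^{-\Theta(\sqrt n)}$ [9], and upper bounds under positivity constraints were studied in [10]. We also use two ideas from approximation theory: Bernstein's passage to entire functions [11], [12], and the logarithmic rate of polynomial approximation under the weight $e^{-|x|}$ [13], [14]. The generating function in Lemma 8 is of the Meixner–Pollaczek type used by Bizeul and Klartag [14].

Section II sets up the model. Section III states the main theorem and reduces it to an approximation problem. Sections IV and V prove the lower and upper bounds, and Section VI concludes.

## II. Model and Problem Formulation

### A. Stream and Target Rates

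As in [1], the source generates $a(t)$ data points in slot $t$. The $a(t)$ are i.i.d. on $\{0,\ldots,B\}$ with an unknown law. Their mean $\lambda$ is only known to lie in a closed interval $\Lambda\subset(0,B)$. We write $[y]^+=\max\{y,0\}$, and all logarithms are natural.

A *target* is a continuous piecewise linear map $a^*:[0,B]\to\mathbb R_{\ge0}^M$ with nondecreasing coordinates and $\sum_m a_m^*(\lambda)=\lambda$. The main example, for $1/M<C_3<1$, is

$$a_m^*(\lambda)=\min\{\bar a,\,[\lambda-(m-1)\bar a]^+\}\quad(m<M),\qquad \bar a=\min\{\mu,C_3\lambda\},\tag{1}$$

with node $M$ receiving the rest. For $\lambda\le M\mu$, this is the optimal static routing policy of [1].

Let $\lambda_1<\dots<\lambda_r$ be the breakpoints of the target in $(0,B)$. We assume that at least one lies in $\Lambda$ and that none is an endpoint of $\Lambda$. Define

$$J_j=\Big(1-\frac{\lambda_j}{B}\Big)\big(a^{*\prime}(\lambda_j+)-a^{*\prime}(\lambda_j-)\big),\qquad Z_j=\{m:a^*_m(\lambda_j)=0\},\qquad \sigma_j=\sum_{m\in Z_j}J_{j,m}.$$

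Thus $\sigma_j>0$ exactly when some node is switched on at $\lambda_j$. We set

$$V_j=\lambda_j\|J_j\|_1,\qquad W_j=2\lambda_j\sigma_j,\qquad V=\sum_{\lambda_j\in\Lambda}V_j,\qquad W=\sum_{\lambda_j\in\Lambda}W_j .$$

### B. Finite-Memory Policies

An *$n$-state policy* has a memory with at most $n$ values and a fixed initial distribution. In each slot it observes $a(t)$, splits it into amounts $a_m(t)\ge0$ with $\sum_m a_m(t)=a(t)$, and chooses its next state. These choices follow a time-invariant, possibly randomized rule that depends only on the current state and $a(t)$. As is customary [2], [4], the description of the rule is not counted as memory.

### C. Performance Metric

The state is a finite Markov chain, so the long-run rates $\rho_m=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[a_m(t)]$ exist. We take the measure of closeness from [1] and make it uniform.

**Definition 1** (Tracking Error)**.** *The tracking error of a policy is the supremum of $\|\rho-a^*(\lambda)\|_1$ over all arrival laws with mean $\lambda\in\Lambda$. Its infimum over all $n$-state policies is denoted by $E_n$.*

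## III. Influence of Memory

### A. Intuition – Critical Rates

Priority-$K$ keeps two virtual queues for each node. Both are fed by $a_m(t)$, and they are drained by $\mu$ and $C_3a(t)$ respectively. A batch goes to the first node whose two queues are at most $K$, and is discarded if there is none. At a breakpoint of (1), the policy has to absorb fluctuations with zero drift, which bounded queues cannot do accurately.

**Proposition 1.** *Let $a(t)$ be nonconstant. If $\lambda=\mu/C_3$, or if $\lambda=m\mu$ for an integer $1/C_3\le m<M$, then Priority-$K$ has $\|\rho-a^*(\lambda)\|_1=\Omega(1/K)$.*

*Proof.* Let $A$ be the number of arrivals in a window of $\ell$ slots. By the central limit theorem, $\mathbb E\min\{A,\ell\lambda\}\le\ell\lambda-c\sqrt\ell$ for some $c>0$ and all large $\ell$.

The virtual queues stay in $[0,K+B]$. Hence, in the first case, node 1 receives at most $C_3\min\{A,\ell\lambda\}+K+B$ points in the window, against a target of $C_3\ell\lambda$. In the second case, the first $m$ nodes receive at most $\min\{A,\ell\lambda\}+m(K+B)$ points, against a target of $\ell\lambda$. Taking $\ell$ to be a large multiple of $K^2$ gives an expected shortfall of $\Omega(K)$ in every window. ∎

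In particular, the exponential bound in [1, Theorem 2] also requires the rates $m\mu$ to be excluded.

To improve on order $1/n$, a policy can use rarely visited states to cancel the error of the frequently visited ones. A rare state can change a node's share by a constant, which is $n$ times the error to be cancelled. This headroom pays for a polynomial correction of degree about $\log n$, and a correction of degree $d$ gains a factor of order $\log d$. The cancellation needs corrections of both signs, so it is unavailable for a node whose share is zero.

### B. Optimal Tracking Error

Two universal constants appear in the answer. The first is Bernstein's constant

$$\beta=\inf_F\ \sup_{y\in\mathbb R}\big|F(y)-|y|\big|,$$

where $F$ ranges over entire functions of exponential type at most 1. It equals the limit of $d$ times the error of the best degree-$d$ polynomial approximation to $|y|$ on $[-1,1]$ [11], [12]. Its value is $0.28016\ldots$ [15].

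The second constant is

$$\kappa=\inf_{P,Q}\ \sup_{y\in\mathbb R}\Big|\frac{P(y)}{Q(y)}-[y]^+\Big|,$$

where $P$ and $Q\not\equiv0$ range over Laplace transforms $\int e^{ty}\,d\nu(t)$ of finite nonnegative measures $\nu$ on $[0,1]$.

**Theorem 1.** *For every target, as $n\to\infty$,*

$$E_n=\begin{cases}(\kappa+o(1))\,\dfrac{W}{n}, & \text{if } W>0,\\[3mm] \Big(\dfrac{\pi\beta}{2}+o(1)\Big)\dfrac{V}{n\log\log n}, & \text{if } W=0.\end{cases}$$

**Corollary 1.** *For the target (1), let $\mathcal I$ be the set of integers $m$ with $1/C_3\le m<M$ and $m\mu\in\Lambda$. If $\mathcal I\ne\emptyset$, then*

$$E_n\sim\frac{2\kappa}{n}\sum_{m\in\mathcal I}m\mu\Big(1-\frac{m\mu}{B}\Big).$$

*If $\mathcal I=\emptyset$ and $\mu/C_3\in\Lambda$, then*

$$E_n\sim\frac{\pi\beta\mu\lfloor 1/C_3\rfloor}{n\log\log n}\Big(1-\frac{\mu}{C_3B}\Big).$$

*Proof.* At $m\mu$, node $m+1$ is switched on with slope 1. The only other breakpoint is $\mu/C_3$, when $1/C_3$ is not an integer. There the slopes of $\lfloor1/C_3\rfloor$ nodes drop by $C_3$ each. The next node, whose share is already positive, absorbs the difference. ∎

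We have no closed form for $\kappa$, but it is easy to bound.

**Lemma 1.** $0.278<\kappa\le0.39$.

*Proof.* Suppose $f=P/Q$ has finite error $\delta$. Since $(\log f)'\le1$, we have $y-\delta\le f(y)\le\delta e^y$ for $y\ge0$. Taking $y=1.28$ gives $\delta>0.2784$.

For the upper bound, let $\delta=0.39$ and $v=y+\delta$, and take

$$P(y)=e^y,\qquad Q(y)=e^y\Big(\int_0^1e^{-uv}du+\frac{e^{-v}}{\delta}\Big).$$

Then $f$ is positive and increasing with $f(0)=\delta$, which settles $y\le0$. For $y\ge0$,

$$v-f(y)=\frac{v(v-\delta)}{\delta e^v+v-\delta}\ge0 .$$

This is at most $2\delta$ if $(v-\delta)(v-2\delta)\le2\delta^2e^v$, which is clear for $v\le2\delta$. For $v>2\delta$, the left side is at most $(v-1.5\delta)^2\le4e^{-2-1.5\delta}e^v<0.302e^v$, while $2\delta^2>0.304$. ∎

**Remark:** The optimal policy may exceed the processing rate $\mu$ by its tracking error $\epsilon$. For the target (1) with $\max\Lambda<M\mu$, this can be repaired by redirecting each batch to node $M$ with probability $\epsilon/\mu$. For large $n$, all rates are then below $\mu$, and the error grows by a factor of at most $1+2B/\mu$. So both orders persist when every node must be stable.

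### C. Reduction to Rational Approximation

Let $p=\lambda/B$ and $x=\log\frac{p}{1-p}$, and let $x_j$ correspond to $\lambda_j$. The vector of target shares $\varphi(x)=a^*(\lambda)/\lambda$ lies in the probability simplex $\Delta\subset\mathbb R^M$. Since $(\lambda-\lambda_j)/\lambda=(1-\lambda_j/B)(1-e^{x_j-x})$, we have

$$\varphi(x)=\varphi(-\infty)+\sum_{j=1}^rJ_j\,[1-e^{x_j-x}]^+.\tag{2}$$

**Definition 2** (Quotient)**.** *A quotient of degree $D$ is a function*

$$R(x)=\sum_{k=0}^D\pi_k(x)\,c_k,\qquad \pi_k(x)=\frac{w_ke^{kx}}{\sum_lw_le^{lx}},$$

*where the weights $w_k\ge0$ are not all zero. The scalars or vectors $c_k$ are its controls.*

Translating $x$ preserves the degree and the controls. The next lemma shows that policies and quotients are interchangeable. Its first part and the use of counters follow [4].

**Lemma 2.** *(i) For every $n$-state policy, there is a quotient $R$ of degree $n-1$ with controls in $\Delta$ such that $\rho=\lambda R(x)$ whenever $a(t)$ is supported on $\{0,B\}$.*

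*(ii) For every such quotient $R$, there is an $n$-state policy with $\|\rho-\lambda R(x)\|_1\le2B/n^2$ for every arrival law. Its expected average rates over the first $T$ slots are within $8Bn^5/(p_*T)$ of $\rho$, where $p_*=\min\{p,1-p\}$.*

*Proof.* (i) The transition matrix has the form $(1-p)(e^xA+A')$ for fixed stochastic matrices $A$ and $A'$, so its graph does not depend on $x$. Consider the spanning forests of this graph whose edges point toward the roots and which have one root in each closed class. Weight each forest by the product of its transition probabilities.

The Markov chain tree theorem [4] states that the long-run frequency of state $s$, starting from $s'$, is the fraction of the total weight carried by forests in which $s'$ leads to the root $s$. All these forests have the same number of edges, which is at most $n-1$. Hence the frequency of $s$ is $Q_s(e^x)/\sum_{u}Q_{u}(e^x)$, where the $Q_s$ are polynomials of degree at most $n-1$ with nonnegative coefficients.

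The vector $\rho/\lambda$ is the average, under these frequencies, of the expected shares used in each state. Collecting powers of $e^x$ gives the claim.

(ii) Remove zero weights at both ends and reindex, so that $w_0,w_D>0$ with $D<n$. Let $w^\circ$ be the least log-concave majorant of $w$. Set $w'=w+n^{-3}w^\circ$ and run Algorithm 1.

---

**Algorithm 1** The Counter Policy

**Input:** weights $w'_0,\ldots,w'_D$ and controls $c_0,\ldots,c_D\in\Delta$
**Initialize:** $k:=0$ and $w'_{-1}:=w'_{D+1}:=0$
**for** $t=1,2,\ldots$ **do**
  Send the whole batch to a node drawn from the distribution $c_k$.
  With probability $a(t)/B$ set $k':=k+1$; otherwise set $k':=k-1$.
  With probability $\min\{1,w'_{k'}/w'_k\}$ set $k:=k'$.

---

By detailed balance, the stationary law is $\pi'_k\propto w_k'e^{kx}$. The state at the start of slot $t$ is independent of $a(t)$, so $\rho=\lambda\sum_k\pi_k'c_k$.

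For every $x$, the sequence $k\mapsto e^{-kx}\max_lw_le^{lx}$ is a log-concave majorant of $w$. Therefore $\sum_kw_k^\circ e^{kx}\le n\sum_kw_ke^{kx}$. This gives $\|\pi'-\pi\|_1\le2/n^2$ and proves the first claim.

The sequence $w_k^\circ e^{kx}$ is unimodal, say with mode $k^*$, and $n^{-3}w^\circ\le w'\le2w^\circ$. So $\pi_k'\le2n^3\pi_l'$ for $k\le l\le k^*$. For $l<k^*$, the mean passage time from $l$ to $l+1$ is

$$\frac{\sum_{k\le l}\pi_k'}{\min\{p\pi_l',(1-p)\pi'_{l+1}\}}\le\frac{2n^4}{p_*}.$$

The same bound holds on the other side of $k^*$, so $k^*$ is reached from any state in mean time at most $2n^5/p_*$.

Let $h(k)$ be the expected sum of $\lambda c_{k_t}-\rho$ along the state sequence $(k_t)$ started at $k$, before it hits $k^*$. Then $\|h(k)\|_1\le4Bn^5/p_*$, and $h$ solves the Poisson equation $h(k)-\mathbb E[h(k_{t+1})\mid k_t=k]=\lambda c_k-\rho$. Summing over $T$ slots proves the second claim. ∎

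Quotients can be combined at the cost of adding their degrees.

**Lemma 3.** *Let $R_1,\ldots,R_s$ be quotients of degrees $D_1,\ldots,D_s$. Let $\Phi$ be affine in each argument separately, and suppose it maps every tuple of their controls into $\Delta$. Then $\Phi(R_1,\ldots,R_s)$ is a quotient of degree $\sum_lD_l$ with controls in $\Delta$.*

*Proof.* Draw independent indices $k_l$ from the laws $\pi(x)$ of the quotients $R_l$. Then $\Phi(R_1,\ldots,R_s)=\mathbb E\,\Phi(c_{1,k_1},\ldots,c_{s,k_s})$. The sum $k=\sum_lk_l$ has a law of the form in Definition 2. The conditional law of the tuple given $k$ does not depend on $x$, so the conditional expectations of $\Phi$ serve as controls. ∎

## IV. Lower Bound on the Tracking Error

In this section, we show that the breakpoints must share the $n$ states, and then bound the error at each breakpoint in terms of its allotment. Fix a sequence of $n$-state policies with tracking errors $\epsilon_n$. The quotients from Lemma 2(i) satisfy $\lambda\|R(x)-\varphi(x)\|_1\le\epsilon_n$ for $\lambda\in\Lambda$.

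### A. Sharing the Memory

The mean index $\bar k(x)=\sum_kk\pi_k(x)$ lies in $[0,n]$. It is nondecreasing, because its derivative is a variance. Fix $\eta>0$ so that the intervals $[x_j-\eta,x_j+\eta]$ with $\lambda_j\in\Lambda$ are disjoint and correspond to rates in $\Lambda$. Set

$$N_j=\bar k(x_j+\eta)-\bar k(x_j-\eta)+\frac{n}{\log n},\qquad\text{so that}\qquad\sum_{\lambda_j\in\Lambda}N_j\le(1+o(1))n.\tag{3}$$

Fix $j$, and let $t_k=(k-\bar k(x_j-\eta))/N_j$. Then

$$R\Big(x_j+\frac y{N_j}\Big)=\frac{\sum_k\pi_k(x_j)c_ke^{t_ky}}{Q_n(y)},\qquad Q_n(y)=\sum_k\pi_k(x_j)e^{t_ky}.\tag{4}$$

We have $Q_n(0)=1$ and $(\log Q_n)'(y)=(\bar k(x_j+y/N_j)-\bar k(x_j-\eta))/N_j$. This derivative lies in $[0,1]$ for $|y|\le\eta N_j$. Hence

$$Q_n(y)\le e^{[y]^+}\qquad\text{for real }|y|\le\eta N_j.\tag{5}$$

### B. Error at One Breakpoint

**Lemma 4.** *If $W_j>0$, then $\liminf_n N_j\epsilon_n\ge\kappa W_j$.*

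*Proof.* Suppose that $N_j\epsilon_n/W_j\to\delta<\infty$ along a subsequence. Define

$$P_n(y)=\frac{N_j}{\sigma_j}\sum_k\pi_k(x_j)\Big(\sum_{m\in Z_j}c_{k,m}\Big)e^{t_ky}.$$

The total target share of $Z_j$ at $x_j+\xi$ is $\sigma_j[\xi]^++O(\xi^2)$. The coordinates of $R-\varphi$ sum to zero, so the total share of $Z_j$ is in error by at most $\epsilon_n/(2\lambda)$. Thus, for each fixed real $y$,

$$\big|P_n(y)/Q_n(y)-[y]^+\big|\le\delta+o(1).$$

Both $P_n$ and $Q_n$ are Laplace transforms of nonnegative measures. By (5), they are bounded in $n$ at every real $y$. So the measures are tight, and every function $e^{ty}$ is uniformly integrable with respect to them. Along a further subsequence, the measures converge weakly and the transforms converge pointwise.

The limits satisfy $Q(0)=1$, $Q(y)\le e^{[y]^+}$ and $P(y)\le([y]^++\delta)e^{[y]^+}$. Letting $y\to\pm\infty$ shows that both limit measures are supported on $[0,1]$. Since $|P/Q-[y]^+|\le\delta$ on $\mathbb R$, we obtain $\delta\ge\kappa$. ∎

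**Lemma 5.** *For every $\lambda_j\in\Lambda$, we have $\liminf_nN_j\epsilon_n\log\log n\ge\pi\beta V_j/2$.*

*Proof.* Put $L=\log n$ and $\tau=(\log L)/\pi$. Below, $C$ denotes constants independent of $n$. Let $u$ be the sign vector of $J_j$. By (2), there are constants $\alpha_0,\alpha_1$ with

$$\langle u,\varphi(x_j+\xi)\rangle=\alpha_0+\alpha_1\xi+\tfrac12\|J_j\|_1|\xi|+O(\xi^2).$$

Define

$$f(y)=\frac{2N_j}{\|J_j\|_1}\Big(\big\langle u,R(x_j+y/N_j)\big\rangle-\alpha_0-\frac{\alpha_1y}{N_j}\Big).$$

For real $|y|\le L$,

$$\big|f(y)-|y|\big|\le\delta_n:=(2+o(1))\frac{N_j\epsilon_n}{V_j}+O\Big(\frac{L^3}{n}\Big).$$

It suffices to show that if $\tau\delta_n\to\delta<\infty$ along a subsequence, then $\delta\ge\beta$.

*Step 1: growth off the real axis.* Let $q(y)=e^{-y/2}Q_n(y)$. By (4), the function $G=fq$ is entire. By (5), $|q(y)|\le e^{|\operatorname{Re}y|/2}$ for complex $|y|\le L$. Since $|\langle u,c_k\rangle|\le1$, the same bound holds for $\langle u,R\rangle q$. As $N_j\le2e^L$, we get

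$$|G(y)|\le Ce^{3L/2}\ \text{ for complex }|y|\le L,\qquad |G(y)|\le(|y|+1)e^{|y|/2}\ \text{ on }[-L,L].$$

On the upper half-disc of radius $L$, consider the bounded harmonic functions

$$h_1(y)=\frac1\pi\Big(\operatorname{Im}y\,\log\frac L{|y|}+\Big(\frac\pi2-\arg y\Big)\operatorname{Re}y\Big),\qquad h_2(y)=\frac2\pi\arg\frac{L+y}{L-y}.$$

The first is the imaginary part of $\frac y\pi\log\frac{iL}{y}$. It equals $|y|/2$ on the diameter and is nonnegative on the arc. The second equals 0 on the diameter and 1 on the arc. The maximum principle gives

$$\log\Big|\frac{G(y)}{y+i}\Big|\le h_1(y)+\frac{3L}{2}h_2(y)+C.$$

For $|y|\le1$, we have $h_1(y)\le\tau\operatorname{Im}y+1$ and $h_2(y)=O(1/L)$. Together with conjugate symmetry, this yields $|G(y)|\le Ce^{\tau|\operatorname{Im}y|}$ on the unit disc.

On that disc $|q-1|\le3$, and $q(0)=1$. By the Schwarz lemma, $|q(y)|\ge1/2$ for $|y|\le1/6$. Hence $f$ is holomorphic there, with $|f(y)|\le Ce^{\tau|\operatorname{Im}y|}$.

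*Step 2: passage to the limit.* Let $F_n(s)=\tau f(s/\tau)$ for $|s|\le\tau/6$. Then $|F_n(s)|\le C\tau e^{|\operatorname{Im}s|}$, and $|F_n(s)-|s||\le\tau\delta_n$ for real $s$.

So $F_n(s)e^{is}/(s+i)$ is bounded by a constant on both the arc and the diameter of the upper half-disc of radius $\tau/6$. The maximum principle and symmetry give

$$|F_n(s)|\le C(1+|s|)e^{|\operatorname{Im}s|}\qquad(|s|\le\tau/6).$$

By Montel's theorem, a subsequence converges to an entire function $F$ of exponential type at most 1. It satisfies $|F(s)-|s||\le\delta$ on $\mathbb R$, so $\delta\ge\beta$. ∎

Summing Lemma 4 or Lemma 5 over the breakpoints and using (3) proves both lower bounds in Theorem 1.

## V. Optimal Routing with Finite Memory

In this section, we construct quotients that match the lower bounds. A threshold rule with $o(n)$ states handles the rates away from the breakpoints. The remaining states are spent on narrow windows around the breakpoints. Throughout,

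$$\omega=n^{-2/3},\qquad b=\lceil\log n\rceil .$$

### A. Routing Away from the Breakpoints

The following quotient imitates a single queue that turns on more servers as it crosses thresholds, as in [16].

**Lemma 6.** *For every $D\ge1$, there is a quotient $R_0$ of degree $rD$ with controls in $\Delta$ such that, for all $x$,*

$$\|R_0(x)-\varphi(x)\|_1\le\sum_{j=1}^r\|J_j\|_1\min\{1/D,\ e^{-(D-1)|x-x_j|}\}.$$

*Proof.* Set $x(k)=x_j$ on the block $(j-1)D\le k<jD$, and set $x(rD)=+\infty$. Take $w_0=1$, $w_{k+1}=e^{-x(k)}w_k$ and $c_k=\varphi(x(k))$. Then $\pi_{k+1}=e^{x-x(k)}\pi_k$, with $\pi_{rD+1}=0$.

Fix $k$ in block $j$, and let $\theta=e^{x_j-x}$. By (2), the coefficient of $J_j$ in $R_0(x)$ is

$$\sum_l\pi_l[1-e^{x_j-x(l)}]^+=\sum_{l\ge k}(\pi_l-\theta\pi_{l+1})=\pi_k+(1-\theta)\sum_{l>k}\pi_l,$$

while its coefficient in $\varphi(x)$ is $[1-\theta]^+$.

If $\theta\ge1$, the difference lies in $[0,\pi_k]$. If $\theta<1$, the difference is $\pi_k-(1-\theta)\sum_{l\le k}\pi_l$. This also lies in $[0,\pi_k]$, because $\pi_{l-1}\le\theta\pi_l$ for $l\le k$.

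Finally, choose $k$ to minimize $\pi_k$ over the block. The block has $D$ terms in geometric progression with ratio $1/\theta$, which gives the bound. ∎

### B. Routing Near a Breakpoint

We need two approximations of $[\xi]^+$. The first has nonnegative controls and is used for nodes that are being switched on.

**Lemma 7.** *Fix $\varepsilon>0$ and let $N=\Theta(n)$. There is a quotient $U$ of degree $N$ with controls in $[0,1/b]$ such that*

$$\big|U(\xi)-[\xi]^+\big|\le\frac{\kappa+\varepsilon}{N}+O(b\omega^2)\qquad\text{for }|\xi|\le2\omega.$$

*Proof.* Take $P,Q$ with error at most $\kappa+\varepsilon$ in the definition of $\kappa$. Move the mass of both measures to the nearest multiples of $1/N$, and evaluate the transforms at $y=N\xi$. This gives polynomials $\tilde P,\tilde Q$ in $e^\xi$ of degree at most $N$ with nonnegative coefficients.

The rounding changes the ratio by a factor between $e^{-|\xi|}$ and $e^{|\xi|}$. So $\tilde P/(N\tilde Q)$ is $O(\omega)$ and lies within $(\kappa+\varepsilon)/N+O(\omega^2)$ of $[\xi]^+$. The quotient $U=\tilde P/(N\tilde Q+b\tilde P)$ has controls in $[0,1/b]$ and differs from this ratio by $O(b\omega^2)$. ∎

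The second approximation uses controls of both signs and gains the factor $\log\log N$.

**Lemma 8.** *For even $N\to\infty$, there is an $\mathbb R^2$-valued quotient $(S,T)$ of degree $N$ with controls in $[0,1]\times[-N^{-1/2},N^{-1/2}]$ such that*

$$\sup_{\xi\in\mathbb R}\big|\xi S(\xi)+T(\xi)-[\xi]^+\big|\le\frac{\pi\beta/2+o(1)}{N\log\log N}.$$

*Proof.* Let $d=\lfloor\log N/(\log\log N)^2\rfloor$, and define $\tau$ by $e^{\pi(\tau+1)}=d/\log^2d$. Then $\tau\sim(\log\log N)/\pi$. Fix $\varepsilon>0$ and take $N$ large. We approximate

$$g(y)=|y|e^{-|y|/2}$$

in three steps, and then form the quotient.

*Step 1: a band-limited function.* Choose an entire function $F$ of type at most 1 with $|F(y)-|y||\le\beta+\varepsilon$ on $\mathbb R$. Let $\chi(y)=\big(\frac{\sin(y/4)}{y/4}\big)^4$.

The function $\chi(y)F(\tau y)/\tau$ lies within $(\beta+\varepsilon)/\tau$ of $|y|\chi(y)$. It has type at most $\tau+1$ and bounded $L^1$ and $L^2$ norms. By the Paley–Wiener theorem, its Fourier transform is bounded and supported on $[-\tau-1,\tau+1]$.

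The remainder $g(y)-|y|\chi(y)$ is smooth on each side of 0 and equals $-y^2/2+O(|y|^3)$ near 0. So it is $C^2$, and it and its first three derivatives are integrable. Its Fourier transform at frequency $v$ is therefore $O((1+|v|)^{-3})$, and truncating to $|v|\le\tau$ costs $O(\tau^{-2})$ uniformly.

Adding the two parts gives a function $A$, bounded independently of $N$, such that

$$\Big|g(y)-\int_{|v|\le\tau+1}A(v)e^{ivy}\,dv\Big|\le\frac{\beta+2\varepsilon}{\tau}\qquad(y\in\mathbb R).$$

*Step 2: a polynomial.* For $|s|<1$, expand

$$\exp\Big(\frac{2y}{\pi}\arctan s\Big)=\sum_{k\ge0}H_k(y)s^k .$$

Each $H_k$ is a polynomial of degree at most $k$. Since $|\operatorname{Re}\arctan s|<\pi/4$, Cauchy's estimate gives $|H_k(y)|\le e^{|y|/2}$ for real $y$. On $|s|=1/2$ we have $|\frac2\pi\arctan s|\le1$, so the coefficient of $y^l$ in $H_k$ has modulus at most $2^k/l!$.

At $s=i\tanh(\pi v/2)$, the left side equals $e^{ivy}$. For $|v|\le\tau+1$,

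$$|s|\le1-e^{-\pi|v|}\le1-\frac{\log^2d}{d}.$$

Truncating the series after $k=d$ therefore costs at most $d\,e^{-\log^2d}e^{|y|/2}$. Integrate the truncated series against $A$ and take real parts. We obtain a polynomial $\Pi$ of degree at most $d$, whose coefficients have absolute sum $O(\tau2^d)\le3^d$, such that

$$|\Pi(y)-g(y)|\le\frac{\beta+2\varepsilon}{\tau}+\frac{e^{|y|/2}}{d}\qquad(y\in\mathbb R).\tag{6}$$

*Step 3: an exponential sum.* Let $h\in[d^{-4},2d^{-4}]$ be a multiple of $1/N$. Set

$$G(y)=\Pi\Big(\frac{\sinh hy}{h}\Big)=\sum_{|l|\le d}g_le^{lhy},\qquad\text{so that}\qquad \sum_l|g_l|\le(3d^4)^d=N^{o(1)}.$$

For $|y|\le d^2$, the argument of $\Pi$ differs from $y$ by at most $h^2|y|^3\le4/d^2$, and $g$ is 1-Lipschitz. For $|y|>d^2$, we have $|G(y)|\le(3|y|)^de^{dh|y|}\le e^{|y|/4}$. Together with (6), these bounds give

$$\sup_{y\in\mathbb R}\frac{|G(y)-g(y)|}{2\cosh(y/2)}\le\frac{\beta+2\varepsilon}{2\tau}+O(1/d).\tag{7}$$

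*Step 4: the quotient.* With $y=N\xi$, define

$$Q_1=N^{-1/2}\sum_l|g_l|e^{lhy},\qquad Q=2\cosh(y/2)+Q_1,\qquad S=\frac{e^{y/2}}{Q},\qquad T=\frac{G}{NQ}.$$

After multiplying numerators and denominators by $e^{y/2}$, all exponents are of the form $k\xi$ with $k\in\{0,\ldots,N\}$. So $(S,T)$ is a quotient of degree $N$, with controls $(1,0)$, $(0,0)$ and $(0,\pm N^{-1/2})$. Direct substitution gives

$$N\big([\xi]^+-\xi S-T\big)=\frac{g(y)-G(y)+[y]^+Q_1}{Q}.$$

Since $Q_1\le N^{-1/2+o(1)}e^{|y|/4}$ and $Q\ge2\cosh(y/2)$, the term containing $Q_1$ is at most $N^{-1/2+o(1)}$. The lemma follows from (7), as $\varepsilon$ was arbitrary. ∎

### C. The Optimal Policy

We now complete the proof of Theorem 1.

*Local quotients.* Fix $\lambda_j\in\Lambda$ and write $\xi=x-x_j$. By (2),

$$\varphi(x)=\varphi(x_j)+\alpha\xi+J_j[\xi]^++O(\xi^2),$$

where $\alpha$ is the left derivative of $\varphi$ at $x_j$. The coordinates of $\alpha$ sum to zero, as do those of $J_j$. Because the target is nondecreasing, $\alpha_m=0$ and $J_{j,m}\ge0$ for $m\in Z_j$.

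Write $J_j=J^0+J^1$, where $J^0$ agrees with $J_j$ on $Z_j$, equals $-\sigma_j$ at one node outside $Z_j$, and is zero elsewhere. Then $\lambda_j\|J^0\|_1=W_j$, and $J^1$ vanishes on $Z_j$.

Let $\ell(\xi)=\frac2b\tanh\frac{b\xi}2=\xi+O(b^2|\xi|^3)$. This is a quotient of degree $b$ with controls $\pm2/b$. Take $U$ of degree $n_j$ from Lemma 7 and $(S,T)$ of degree $n_j'$ from Lemma 8, with the degrees chosen below. Define

$$R_j=\varphi(x_j)+\alpha\ell+J^0U+J^1(\ell S+T).$$

If $W_j=0$, we omit $U$ and all terms involving $n_j$.

Substitute any controls for $\ell$, $U$ and $(S,T)$ in this formula. The coordinates sum to 1, and those in $Z_j$ are nonnegative. The others lie within $o(1)$ of the positive numbers $\varphi_m(x_j)$. By Lemma 3, for large $n$, $R_j$ is a quotient of degree $n_j+n_j'+b$ with controls in $\Delta$. For $|\xi|\le2\omega$,

$$\lambda_j\|R_j-\varphi\|_1\le\frac{(\kappa+\varepsilon)W_j}{n_j}+\frac{(\pi\beta/2+o(1))\lambda_j\|J^1\|_1}{n_j'\log\log n_j'}+O(n^{-4/3}\log n).\tag{8}$$

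*Splicing.* Let $D=\lceil n^{3/4}\rceil$. The function $\psi(\xi)=1/(1+e^{-D\xi})$ is a quotient of degree $D$ with controls in $[0,1]$. Start with $R=R_0$ from Lemma 6. For each $\lambda_j\in\Lambda$ in turn, replace $R$ by

$$\Psi_jR_j+(1-\Psi_j)R,\qquad\Psi_j(x)=\psi(x-x_j+\omega)\big(1-\psi(x-x_j-\omega)\big).$$

By Lemma 3, the final $R$ has controls in $\Delta$ and degree $\sum_j(n_j+n_j')+O(n^{3/4})$.

Since $D\omega\ge n^{1/12}$, each of the following is $o(n^{-2})$:

- the value of $\Psi_j$ when $|x-x_j|\ge2\omega$;
- the value of $1-\Psi_j$ when $|x-x_j|\le\omega/2$;
- the error of $R_0$ at distance at least $\omega/2$ from all breakpoints.

So the error of $R$ is at most that of $R_j$ plus $o(n^{-2})$ when $|x-x_j|\le2\omega$, and it is $o(n^{-2})$ at all other rates in $\Lambda$. Within the $j$th window, $\lambda=(1+o(1))\lambda_j$.

*Allocation.* If $W>0$, take $n_j\sim(1-\varepsilon)nW_j/W$ and even $n_j'\sim n/\sqrt{\log\log n}$. Then (8) is at most

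$$\frac{(\kappa+\varepsilon+o(1))\,W}{(1-\varepsilon)\,n}.$$

If $W=0$, then $J^1=J_j$ for every $\lambda_j\in\Lambda$. Take even $n_j'\sim(1-\varepsilon)nV_j/V$. Then (8) is at most

$$\frac{(\pi\beta/2+o(1))\,V}{(1-\varepsilon)\,n\log\log n}.$$

In both cases, the degree of $R$ is below $n$ for large $n$. Lemma 2(ii) turns $R$ into an $n$-state policy at an additional error of $2B/n^2$. Letting $\varepsilon\to0$ proves the upper bounds in Theorem 1. ∎

**Discussion:** The optimal policy is always Algorithm 1, and the target enters only through its weights and controls. By Lemma 2(ii), its expected average rates reach the accuracy in Theorem 1 within $n^7$ slots. For a fixed system, tracking error $\epsilon$ therefore takes at most $\log_2(1/\epsilon)+O(1)$ bits of state. By comparison, Priority-$K$ stores $2M$ virtual queues and, by Proposition 1, needs a threshold $K=\Omega(1/\epsilon)$.

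## VI. Conclusion

In this paper, we determined how accurately a source with finite memory can follow a piecewise linear routing target when the arrival rate is unknown. Breakpoints at which a node is switched on force an error of order $1/n$. The other breakpoints cost only $1/(n\log\log n)$, with a coefficient given by Bernstein's constant. In each regime, the contributions of the breakpoints add.

The factor $\log\log n$ grows too slowly to matter in small systems, where the threshold rule of Lemma 6 is the natural choice. Two questions remain open: the numerical value of $\kappa$ within $(0.278,0.39]$, and whether deterministic policies attain the same asymptotics.
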